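# Blind Interdiction of Barabási–Albert Networks – The Limiting Attack Curve and Its Learning Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network interdiction asks which nodes should be disabled to stop the most traffic. We find the asymptotic answer for the sequential Barabási–Albert network with $n$ nodes and a fixed number $m\ge2$ of links per new node. Each flow joins two uniformly random nodes along a uniformly random shortest path and is not rerouted. With high probability, simultaneously for all $k$, the best $k$ nodes stop a fraction**

$$1-\exp\left(-\frac{(\log k)^2}{2\log n\,\log\log n}\right)+o(1)$$

**of the flows. The critical budget is therefore $\exp(\Theta(\sqrt{\log n\log\log n}))$, which is smaller than every power of $n$, and the curve does not depend on $m$. A larger budget, still $n^{o(1)}$, meets every shortest path of almost every pair. An attacker that does not know the topology, and sees only an unbiased estimate of the fraction of flows stopped, attains the curve up to an additive $o(1)$ after $n^{1+o(1)}/k$ epochs. This time is optimal up to the factor $n^{o(1)}$ whenever the budget suffices to stop a constant fraction of the flows.**

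***Keywords*—Interdiction, scale-free networks, group betweenness, shortest paths, blind learning.**

## I. Introduction

The vulnerability of a communication network is measured by how much traffic is lost when a few of its nodes are disabled. Classical interdiction computes this loss for a given graph [2], and sequential versions let the attacker discover the graph over time [3]. Amuru, Buehrer and van der Schaar [1] introduced a blind version, in which flows follow shortest paths and the attacker sees only how many were stopped. Their simulations under random traffic place Barabási–Albert (BA) networks [4] between stars, which are easy to attack, and Erdős–Rényi networks, which are hard. This leaves two questions. How much traffic can $k$ nodes stop in a large BA network? How long does a blind attacker need to find them?

Earlier work on scale-free networks points to a large budget. Attacks on hubs were simulated in [5]. Bollobás and Riordan [6] proved, for their version of the BA model, that deleting the oldest nodes destroys the giant component only when a fraction $(m-1)/(m+1)$ of all nodes is gone. For shortest-path traffic, Goh, Kahng and Kim [7] found numerically that the $i$th node of a scale-free network carries a fraction of order $n^{-0.2}i^{-0.8}\log n$ of the flows; see also [8]. Extrapolated to large $n$, this would require $n^{1-o(1)}$ nodes to stop half of the traffic. Rigorous results cover the load in trees [9] and the lengths of shortest paths [11], [12]. We know of no earlier determination of the traffic through a set of nodes when $m\ge2$.

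On the algorithmic side, a known graph allows an efficient approximation of the best attack within a factor close to $1-1/e$ [10]. With aggregate feedback, general bandit methods either accept a similar factor [16] or may have to examine all $k$-subsets [17]. The coordinated strategy of [1] explores all $n^k$ joint actions.

Our contributions, under the model of Section II, are as follows.

1) We determine the limiting fraction of flows stopped by the best $k$ nodes, for all $k$, and show that the $k$ oldest nodes attain it.
2) We show that $n^{o(1)}$ nodes stop almost all flows under every rule for choosing among shortest paths.
3) We give a blind strategy that comes within an additive $o(1)$ of the optimum in $n^{1+o(1)}/k$ epochs. We also show that no blind strategy stops a constant fraction of the flows substantially sooner.

The proofs use the urn representation of Berger, Borgs, Chayes and Saberi [14] and the Poisson approximation of Arratia, Goldstein and Gordon [15]. Truncated path counting is a standard tool for distances [13], [19], and operators that distinguish older from younger neighbors appear in percolation on these graphs [6], [18]. We develop these tools into a description of the ages of the nodes in the middle of a random shortest path.

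Section II gives the model. Section III treats attackers that know the topology, Section IV treats blind attackers, and Section V concludes. The proofs of Theorems 1 and 2 are in the Appendices.

## II. System Model and Problem Formulation

Logarithms are natural. We write $\lambda=\log n$, $\ell=\log\lambda$ and $[x]=\{1,\dots,\lfloor x\rfloor\}$. The abbreviation w.h.p. means with probability tending to $1$ as $n\to\infty$.

### A. Victim Network Model

Fix $m\ge2$. The network $G$ is the sequential BA multigraph on $[n]$, as defined in [14]. Nodes $1$ and $2$ are joined by $m$ edges. Each node $v\ge3$ then adds $m$ edges, one at a time. Each edge goes to a node of $[v-1]$ chosen with probability proportional to its current degree. Nodes with smaller indices are *older*.

### B. Flow Model

A flow has an independent uniform source and destination. Its *route* is uniform among the shortest paths between them, with parallel edges counted as distinct.

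### C. Attack Model

An attack on $S\subseteq[n]$ stops every flow whose route contains a node of $S$, endpoints included. As in [1], stopped flows are not rerouted. Define

$$f(S)=\Pr(\text{the route meets }S\mid G),\qquad \mathrm{OPT}_k=\max_{|S|\le k}f(S).$$

Thus $f$ is the normalized group betweenness.

A *blind* attacker knows $n$ and sees the nodes under uniformly random labels. In epoch $t$ it attacks a set $S_t$ with $|S_t|\le k$ and observes $r_t\in[0,1]$. Given $G$, the labeling and the past, the law of $r_t$ depends only on $G$ and the attacked nodes, and its mean is $f(S_t)$. One example is the fraction stopped among freshly drawn flows.

## III. Benchmark Strategies and Performance Analysis

### A. Attacks with known topology

Let

$$\Phi(k)=1-\exp\left(-\frac{(\log k)^2}{2\lambda\ell}\right).$$

**Theorem 1.** *For every fixed $m\ge2$, both*

$$\max_{1\le k\le n}|\mathrm{OPT}_k-\Phi(k)|\qquad\text{and}\qquad\max_{1\le k\le n}|f([k])-\Phi(k)|$$

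*tend to $0$ in probability.*

Proof: See Appendix III.

For example, the least budget that stops a fixed fraction $p\in(0,1)$ of the flows satisfies, w.h.p.,

$$\log k=(1+o(1))\sqrt{2\log\tfrac1{1-p}\;\log n\;\log\log n}.$$

**Remark 1.** *In an Erdős–Rényi network with fixed connection probability $q$, w.h.p. every two nodes have at least $q^2n/2$ common neighbors. Each node then carries a fraction $O(1/n)$ of the flows, so a linear budget is needed. A star needs one node. On the polynomial scale, BA networks behave like the star.*

### B. Attacks against every shortest path

A network might respond to an attack by choosing differently among its shortest paths. A somewhat larger budget defeats every such response.

**Theorem 2.** *Fix $m\ge2$ and $\varepsilon>0$, and let $\log k\ge(\sqrt2+\varepsilon)\sqrt{\log n}\,\log\log n$. W.h.p., for all but $o(n^2)$ pairs of nodes, every shortest path between them meets $[k]$.*

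Proof: See Appendix III.

### C. Notes on attacker performance

The following picture explains Theorem 1; it is not used as a proof. Near the middle of a route, the logarithm of a node's index is roughly uniform on $[0,\lambda]$, subject to one restriction. Neighborhoods grow by a factor of about $\lambda$ per hop, so a node $j$ hops from the middle has index at least about $\lambda^{2|j|}$. The expected number of attacked nodes on the route is therefore about

$$\sum_{j\in\mathbb Z}\frac{(\log k-2\ell|j|)_+}{\lambda}\approx\frac{(\log k)^2}{2\lambda\ell},$$

and $\Phi(k)$ is the probability that a Poisson variable with this mean is positive.

The *omniscient* attacker of [1] also sees the routes of the current epoch before choosing its nodes. With many flows, this gives it only a vanishing additive advantage.

**Corollary 1.** *Suppose an epoch has at least $n^c$ independent flows, for fixed $c>0$. W.h.p. the omniscient attacker with budget $k$ stops a fraction $\Phi(k)+o(1)$ of them, uniformly in $k$.*

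Proof: There are $\exp(n^{o(1)})$ sets of size at most $\exp(\lambda^{2/3})$. By Hoeffding's inequality and a union bound, each such set $S$ stops a fraction $f(S)+o(1)$. Theorem 1 handles these budgets. Larger budgets follow by monotonicity, since $\Phi(\exp(\lambda^{2/3}))\to1$. ∎

## IV. Blind Strategies and Performance Analysis

By Lemma 2(a) in Appendix I, w.h.p. every route has at most $7\lambda$ nodes. In that case

$$\sum_v f(\{v\})\le7\lambda.\tag{1}$$

### A. A learning strategy

Set $\tau=\exp(-\lambda^{2/3})$, $k'=\min(k,\lfloor n/\lambda^2\rfloor)$, $D=\lceil\lambda/\tau^2\rceil$ and $T_0=\lceil4Dn/k'\rceil$.

**Algorithm 1** (Random probing and ranking)

1. For $T_0$ epochs, attack independent uniformly random sets of size $k'$.
2. Score each node by the average feedback in the first $D$ epochs in which it was attacked. Use score $0$ if there were fewer than $D$.
3. From then on, attack the set $\hat S$ of the $k$ nodes with the highest scores.

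**Theorem 3.** *For fixed $m\ge2$ and any budget $1\le k=k(n)\le n$, Algorithm 1 explores for $T_0=n^{1+o(1)}/k$ epochs, and w.h.p. $f(\hat S)\ge\mathrm{OPT}_k-o(1)$.*

Proof: Fix a graph whose routes have at most $7\lambda$ nodes, and condition on a probe containing $v$. A route with $j$ nodes that avoids $v$ is then stopped with a probability $p_j\le j(k'-1)/(n-1)\le1/2$, which does not depend on $v$. Writing $P$ for a random route, the mean feedback is

$$\mathbb E\,p_{|P|}+\Delta_v,\qquad \Delta_v=\mathbb E\big[\mathbf 1\{v\in P\}(1-p_{|P|})\big]\in\big[\tfrac12f(\{v\}),\,f(\{v\})\big].$$

By the Chernoff and Hoeffding bounds, w.h.p. every node is probed at least $D$ times and every score is within $\tau$ of this mean.

Let $k_0=\min(k,\lfloor1/\tau\rfloor)$, and suppose $f(\{v\})\ge20\lambda/k_0$. Any node $u$ that scores at least as high as $v$ has

$$f(\{u\})\ge\Delta_u\ge\Delta_v-2\tau\ge8\lambda/k_0.$$

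By (1) there are fewer than $k_0$ such nodes, so $v\in\hat S$. With $k_1=\lfloor k_0/\lambda^2\rfloor$, subadditivity of $f$ gives

$$f(\hat S)\ge f([k_1])-20/\lambda.$$

If $k_1=0$, then $\Phi(k)=o(1)$ and the claim follows from Theorem 1. Otherwise $\Phi(k_1)=\Phi(k)-o(1)$, because $\Phi(1/\tau)\to1$ and $\Phi$ is $(\lambda\ell)^{-1/2}$-Lipschitz in $\log k$. Theorem 1 again finishes the proof. ∎

### B. Learning rates in blind scenarios

**Theorem 4.** *Every blind strategy with budget $k$ satisfies $\mathbb Ef(S_t)\le7\lambda kt/n+o(1)$. Hence stopping a constant fraction of the flows requires $\Omega(n/(k\log n))$ epochs.*

Proof: Given $G$, reveal the node behind a label only when that label is first attacked. Feedback says nothing about the assignment of the other labels, so nodes are revealed in uniformly random order. The set $S_t$ lies among the first $kt$ nodes of this order. The bound follows from (1) and subadditivity. ∎

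**Remark 2.** *The conclusion of [1] asks which further observations would allow learning in fewer than order $n$ epochs. On BA networks with a budget $k\ge n^c$, no further observation is needed to stop almost all flows in sublinear time.*

## V. Conclusions

For uniform shortest-path traffic on sequential BA networks, we showed that (a) the best attack follows the curve $\Phi$ for every fixed $m\ge2$, (b) a subpolynomial budget defeats every choice among shortest paths, and (c) a blind attacker reaches the curve in $n^{1+o(1)}/k$ epochs. The guarantees are additive and asymptotic, and they are not numerical predictions for small networks. We do not claim that the constant $\sqrt2$ in Theorem 2 is optimal. Rerouting along longer paths remains to be studied.

## Appendix I: Local Exploration

### A. Node weights

We use Theorem 2.1 of [14] in the following form. Let $\psi_1=1$, and let $\psi_v\sim\mathrm{Beta}(m,(2v-3)m)$ be independent for $v\ge2$. For any $W_1>0$, put

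$$W_0=0,\qquad W_v=W_1\prod_{u=2}^v(1-\psi_u)^{-1},\qquad \varphi_v=\psi_vW_v=W_v-W_{v-1}.$$

Give each node $v\ge2$ a set of $m$ *slots*. Conditionally on $\psi$, let all slots point independently, a slot of $v$ pointing to $u<v$ with probability $\varphi_u/W_{v-1}$. The resulting multigraph has the law of $G$.

Define $\chi_v=\sqrt v\,\varphi_v$, $y_v=\max(\varphi_v,v^{-1/2})$ and $Y(A)=\sum_{v\in A}y_v$. Also put

$$\nu_0(v)=\varphi_v^2,\qquad \nu_1(v)=\frac{m\varphi_v}{W_{v-1}},\qquad \nu_2(v)=\frac{m(m-1)}{W_{v-1}^2},$$

with $\nu_1(1)=\nu_2(1)=0$. Let $c_0=(m+1)/(4m)$, $c_1=m/2$ and $c_2=m(m-1)$. The *exceptional set* $\mathcal E$ consists of node $1$ and all $v\ge2$ with $\chi_v\notin[(\log v)^{-0.6},(\log v)^{0.3}]$.

**Lemma 1.** *Almost surely, $W_1$ can be chosen so that:*

*(a) $W_v=\sqrt v\,(1+O(v^{-1/3}))$ and $\chi_v=O(\log(v+1))$;*

*(b) for $x\ge1$, $\sum_{v\le x}y_v^2=O(\log 2x)$ and $\sum_{v\le x}\nu_j(v)=c_j\log x+O(1)$ for $j=0,1,2$;*

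*(c) $\sum_{v\in\mathcal E}y_v^2<\infty$.*

Proof: The variable $X_v=-\log(1-\psi_v)$ has mean $1/(2v)+O(v^{-2})$ and variance $O(v^{-2})$. By Kolmogorov's criterion, $\sum v^{1/3}(X_v-\mathbb EX_v)$ converges almost surely. Summation by parts shows that the tails of $\sum(X_v-\mathbb EX_v)$ are $O(v^{-1/3})$. This gives the estimate for $W_v$.

Consequently $\chi_v=\zeta_v(1+O(v^{-1/3}))$, where $\zeta_v=v\psi_v$. Uniformly in $v\ge2$, the density of $\zeta_v$ is at most $Cz^{m-1}e^{-cz}$. Its first two moments are $1/2+O(1/v)$ and $c_0+O(1/v)$. The Borel–Cantelli lemma completes (a). Kolmogorov's criterion, applied to the centered versions of $\sum\zeta_v/v$ and $\sum\zeta_v^2/v$, gives (b).

Every large $v\in\mathcal E$ has $\zeta_v\le2(\log v)^{-0.6}$ or $\zeta_v\ge\frac12(\log v)^{0.3}$. Since $m\ge2$, the expectation of $(1+\zeta_v^2)/v$ on this event is $O(v^{-1}(\log v)^{-1.2})$. This is summable, which proves (c). ∎

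From now on we fix such a weight sequence. Probabilities are conditional on it, and the positive constants $c,C$ may depend on it. The unconditional statements follow by dominated convergence. We will often use $y_v\le C\lambda/\sqrt v$ and $Y([x])\le C\lambda\sqrt x$.

### B. Records and balls

Let $J$ be an integer with $\sqrt{\lambda/\ell}\le J\le3\sqrt\lambda$, to be chosen in Appendix III. Set

$$a=\lambda^{-J},\qquad g=J\sqrt\ell.$$

Write $U\lesssim V$ when $U\le e^{O(J)}V$. This notation absorbs fixed powers of $\lambda$ and factors $C^{J}$. Since $g/J\to\infty$, the bound $U\lesssim e^{-g/2}$ implies $U=o(1)$. Also $a\le e^{-g}$ and $a=n^{-o(1)}$.

A *record* specifies the targets of some slots and states that all other slots avoid a set $I$ with $Y(I)\le4a$. The other slots are *free*. Given a record, free slots are independent, and a free slot of $v$ points to $u\in[v-1]\setminus I$ with probability

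$$\frac{\varphi_u}{W_{v-1}-\sum_{w\in I,\,w<v}\varphi_w}=(1+O(a))\frac{\varphi_u}{W_{v-1}}\le Cy_uy_v.\tag{2}$$

Summing over intermediate nodes with Lemma 1(b) gives, for sets $A,A'$ and $r\ge1$,

$$\mathbb E\,\#\{\text{paths from }A\text{ to }A'\text{ made of }r\text{ free slots}\}\le Y(A)Y(A')(C\lambda)^r.\tag{3}$$

Explore $G$ from a root in breadth-first layers $F_0,F_1,\dots$. To pass from $F_i$ to $F_{i+1}$, reveal every edge incident to $F_i$. Stop at the first $R$ for which either $Y(F_0\cup\dots\cup F_R)\ge a$, or

$$Y(F_R\setminus\mathcal E)\ge\max\{Y(F_R)/2,\ a\lambda^{-2}\}.\tag{4}$$

The process stops because $G$ is connected and $y_1\ge1$. Call $B=F_0\cup\dots\cup F_R$ the *ball* and $F_R$ its *frontier*. The outcome is a record with $I=B\setminus F_R$ and $Y(I)<a$.

The ball is *regular* if (4) holds, $Y(B)\le a\lambda^2$, $R\le6\lambda$, and the revealed edges form a tree. A regular ball avoids $[1/a]$, and each of its frontier nodes has at least $m-1\ge1$ free slots.

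**Lemma 2.** *(a) W.h.p. $G$ has diameter at most $6\lambda$.*

*(b) Condition on a record with $Y(I)\le3a$, and let $A$ contain both ends of every recorded edge. The ball of an independent uniform root meets $A$ with probability at most $CaY(A)$.*

*(c) The balls of up to four independent uniform roots are w.h.p. regular and pairwise disjoint.*

Proof: (a) Follow first slots from a given node, obtaining $v_0,v_1,\dots$, and stay at node $1$ once it is reached. The target of a slot of $v$ is the node $u$ whose interval $[W_{u-1},W_u)$ contains a uniform point of $[0,W_{v-1})$. Hence $\mathbb E[W_{v_{i+1}-1}\mid v_i]\le W_{v_i-1}/2$, and $\Pr(v_r\ne1)\le2^{-r}W_n/W_1$. Take $r=\lfloor3\lambda\rfloor$ and a union bound over starting nodes.

(b) The root lies in $A$ with probability $|A|/n\le Y(A)/\sqrt n\le aY(A)$. Until $A$ is met, an edge from $F_i$ to $A$ must use a free slot. By (2), its conditional probability is at most $CY(F_i)Y(A)$. Now use $\sum_{i<R}Y(F_i)<a$.

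(c) By (b), $\Pr(v\in B)\le Cay_v$. Hence $\mathbb EY(B)\le Ca\lambda$, and $B$ avoids $[\lambda]$ w.h.p. Lemma 1(c) gives $\mathbb EY((B\cap\mathcal E)\setminus[\lambda])=o(a)$. So w.h.p. $Y(B)\le a\lambda^2$, $Y(B\cap\mathcal E)\le a/4$ and $R\le6\lambda$. If (4) then failed at every layer, we would have

$$Y(B)\le2Y(B\cap\mathcal E)+(R+1)a\lambda^{-2}<a,$$

contrary to the stopping rule.

A cycle is revealed at step $i$ only through an edge within $F_i$, or through two edges from $F_i$ to one new node. This has conditional probability at most $C\lambda Y(F_i)^2$, and the total is at most $C\lambda a^2=o(1)$. Disjointness follows by applying (b) to each pair of roots. ∎

## Appendix II: The Middle of a Route

Throughout this appendix, condition on disjoint regular balls around the endpoints of one or two flows. All estimates are uniform over such records. Let $F,F'$ be the two frontiers of one flow.

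An *$L$-bridge* is a possible path $v_0,\dots,v_{L+1}$, together with a choice of free slots for its edges, such that $v_0\in F$, $v_{L+1}\in F'$, and the other nodes lie outside the recorded balls. It is *present* if these slots have the required targets. When only the flow's own two balls are recorded, its shortest paths correspond bijectively to the present bridges of least length. This holds because each frontier node has a unique shortest path to its root.

### A. Expected numbers of bridges

For $b=(b_1,\dots,b_L)$, let $M_L(b)$ be the expected number of present $L$-bridges with $\log v_i\ge b_i$ for $1\le i\le L$.

**Lemma 3.** *There is a constant $\rho>0$, and for each regular ball a number $\alpha_F=a\lambda^{O(1)}$ determined by that ball, with the following property. Put $\mu_L=\alpha_F\alpha_{F'}\rho^{L-1}\lambda^L$. Uniformly for $J\le L\le3J$ and $0\le b_i\le\lambda^{0.55}$,*

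$$M_L(b)\le\mu_L\exp\Big(-(1+o(1))\sum_{i=1}^L b_i/\lambda+o(1)\Big).\tag{5}$$

*A lower bound of the same form holds if every $b_i\ge g$.*

Proof: *Step 1: a sum over sequences.* Give a weight to each sequence $v_0,\dots,v_{L+1}$ from $F$ to $F'$ whose consecutive entries differ. An interior entry $v$ with $j$ older neighbors in the sequence contributes the factor $\nu_j(v)$. An endpoint $u$ contributes $\varphi_u$ if its neighbor is younger. Otherwise it contributes $q_u/W_{u-1}$, where $q_u\in\{m-1,m\}$ counts its free slots.

Let $Z$ be the total weight of the sequences with $\log v_i\ge b_i$ for all $1\le i\le L$. By (2), $M_L(b)$ is $1+o(1)$ times the part of $Z$ whose interior entries are distinct and outside the balls. We show that $Z$ has the form of the right side of (5), and then bound the remaining part.

Write $x_v=(\log v)/\lambda$. With indices in $\{0,1\}$, define the matrices $N(v)=(\nu_{j+j'}(v))$ and $Q=(c_{j+j'})$. Define functions from $[0,1]$ to $\mathbb R^2$ by

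$$h^0(x)=\Big(\sum_{u\in F,\ x_u>x}\frac{q_u}{W_{u-1}},\ \sum_{u\in F,\ x_u<x}\varphi_u\Big),$$

$$h^i(x)=\frac1{\rho\lambda}\Big(\sum_{x_v>x}\big(N(v)h^{i-1}(x_v)\big)_1,\ \sum_{x_v<x}\big(N(v)h^{i-1}(x_v)\big)_0\Big).$$

The last two sums are restricted to $\log v\ge b_i$, and $\rho$ is chosen in Step 2. The two components account for arrival from a younger and from an older node. Each component is nonnegative and monotone. If $\bar h$ is the analogue of $h^0$ for $F'$, then

$$Z=(\rho\lambda)^{L-1}\sum_{\log v\ge b_L}h^{L-1}(x_v)^{\mathsf T}N(v)\,\bar h(x_v).\tag{6}$$

*Step 2: the limiting operator.* Solve

$$z_0'=-(Qz)_1,\qquad z_1'=(Qz)_0,\qquad z(0)=(c_0^{-1/2},0).$$

The derivative of $z^{\mathsf T}Qz$ is zero. Until $z_0$ vanishes, the solution therefore stays on the compact arc $\{z\ge0:z^{\mathsf T}Qz=1\}$. On this arc both entries of $Qz$ lie between positive constants. So $z_0$ first vanishes at a finite time, which we call $1/\rho$.

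Put $\xi(x)=z(x/\rho)$ and

$$\mathcal Kh(x)=\frac1\rho\Big(\int_x^1(Qh)_1,\ \int_0^x(Qh)_0\Big),\qquad \alpha(h)=\int_0^1\xi^{\mathsf T}Qh.$$

Then $\mathcal K\xi=\xi$, the components of $\xi$ are comparable to $1-x$ and $x$, and

$$\xi(x)^{\mathsf T}Q\,\xi(x)=1\quad\text{for all }x\in[0,1].\tag{7}$$

This identity is the reason that $m$ does not appear in $\Phi$.

Exchanging the order of integration gives $\alpha(\mathcal Kh)=\alpha(h)$. For $h\ge0$, the value $\alpha(h)$ is comparable to $\|h\|_1$. So is the sum of the two components of $\mathcal Kh(x)$, at every $x$. It follows that $\mathcal K^2h\ge c\,\alpha(h)\xi$ for some $c\in(0,1)$.

Thus $\mathcal K^2h=c\,\alpha(h)\xi+\tilde h$, where $\tilde h\ge0$ and $\alpha(\tilde h)=(1-c)\alpha(h)$. Iterating, and using one further application of $\mathcal K$ to pass to the supremum norm, we obtain

$$\|\mathcal K^rh-\alpha(h)\xi\|_\infty\le C(1-c)^{r/2}\alpha(h)\qquad(h\ge0,\ r\ge1).\tag{8}$$

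In particular, the powers of $\mathcal K$ are uniformly bounded in the supremum norm.

*Step 3: the initial function.* Set $\alpha_F=\alpha(h^0)$. We have $\|h^0\|_\infty\le CY(F)$ and

$$\alpha_F\ge c\sum_{u\in F}u^{-1/2}\big(x_u+(1-x_u)\chi_u\big).$$

For $u\notin\mathcal E$, the summand is at least $\frac12\lambda^{-0.4}y_u$. If $\chi_u\ge1$, this follows from $\chi_u\le\lambda^{0.3}$. If $\chi_u<1$, then either $x_u\ge\lambda^{-0.4}$, or $\log u\le\lambda^{0.6}$ and hence $\chi_u\ge\lambda^{-0.36}$. Regularity now gives

$$\alpha_F=a\lambda^{O(1)},\qquad \|h^0\|_\infty\le C\lambda^{0.4}\alpha_F.\tag{9}$$

The same bounds hold for $\bar h$ and $F'$.

*Step 4: iteration.* Let $\epsilon=\lambda^{-0.45}$, so that $b_i/\lambda\le\epsilon$, and let $A_i=\alpha(h^i)$. Since the components of $h^{i-1}$ are monotone, Lemma 1(b) and summation by parts give, in the supremum norm,

$$h^i=\mathcal K\big(\mathbf 1_{[b_i/\lambda,1]}h^{i-1}\big)+O\big(\|h^{i-1}\|_\infty/\lambda\big).$$

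Applying $\alpha$ yields

$$A_i=A_{i-1}-\int_0^{b_i/\lambda}\xi^{\mathsf T}Qh^{i-1}+O\big(\|h^{i-1}\|_\infty/\lambda\big).\tag{10}$$

If $\|h^{i-1}\|_\infty=O(\lambda^{0.4}A_{i-1})$, these equations imply $A_i=(1+o(1))A_{i-1}$ and $\|h^i\|_\infty\le CA_i$, with $C$ independent of $i$. By (9) and induction, both conclusions hold for all $i\ge1$. For $i\ge2$ we therefore have

$$h^i=\mathcal Kh^{i-1}+O(\epsilon A_{i-1}),\qquad A_i=(1+O(\epsilon))A_{i-1}.$$

Take $r=\lceil\ell\rceil$. For $i>r$, (8) gives

$$h^i=\mathcal K^rh^{i-r}+O(r\epsilon A_i)=A_i(\xi+o(1)).$$

Substituting this into (10) and using (7), we find for $i>r+1$ that

$$A_i/A_{i-1}=1-(1+o(1))\,b_i/\lambda+O(1/\lambda).$$

The first $r+1$ steps change $A_i$ by a factor $1+o(1)$ in total. These steps and the index $L$ contribute only $o(1)$ to $\sum b_i/\lambda$.

Finally, summation by parts shows that the sum in (6) equals

$$\lambda\int_0^1(h^{L-1})^{\mathsf T}Q\bar h+O\big(\lambda\epsilon A_{L-1}\|\bar h\|_\infty\big)=(1+o(1))\,\lambda A_{L-1}\alpha_{F'},$$

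where we used (9). Since $L/\lambda\to0$, the total $Z$ has the form claimed.

*Step 5: the lower bound.* Suppose every $b_i\ge g$. The sequences with a repeated interior entry, or an interior entry in a ball, have total weight at most

$$Y(F)Y(F')(C\lambda)^LL^2\Big(\max_{e^g\le v\le n}y_v^2+\sum_{v\text{ in a ball}}y_v^2\Big)\lesssim e^{-g}\mu_L.$$

This is $o(Z)$, because $\sum b_i/\lambda=o(J)$. ∎

### B. Plausible and typical bridges

For $L\le3J$ we have $\mu_L=\lambda^{L-2J}e^{O(J)}$, and $\mu_{L+1}=\rho\lambda\mu_L$. Call $L$ *critical* if $\mu_L$ lies between two fixed powers of $\lambda$. A critical $L$ satisfies

$$L=2J+O(J/\ell),\qquad \lambda^{|L-2J|}\lesssim1.$$

Put $\kappa_i=2\ell|J-i|$. An $L$-bridge is *plausible* if $\log v_i\ge\kappa_i-g$ for all $1\le i\le L$. It is *typical* if $\log v_i\ge\kappa_i+g$ for all such $i$. For $k\le1/a$, set

$$\beta=\frac{2\ell J^2}{\lambda}\ge2,\qquad \theta=\frac{(\log k)^2}{2\lambda\ell}\le\frac\beta4.$$

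For critical $L$, summing arithmetic progressions gives

$$\sum_{i=1}^L\frac{\kappa_i}\lambda=\beta+o(\beta),\qquad \sum_{i=1}^L\frac{(\log(k+1)-\kappa_i)_+}\lambda=\theta+o(1),\qquad \frac{Lg}\lambda=o(\beta).$$

Lemma 3 therefore gives the following expected numbers of present $L$-bridges:

$$\text{typical: }\ \mu_Le^{-\beta+o(\beta)};\qquad\text{typical and avoiding }[k]\text{: }\ \mu_Le^{-\beta-\theta+o(\beta)}.\tag{11}$$

The same expressions are upper bounds when "typical" is replaced by "plausible".

We use the following form of [15, Theorem 2]. Suppose indicators $X_\gamma$ have neighborhoods $\mathcal N_\gamma\ni\gamma$, and $X_\gamma$ is independent of the family of indicators outside $\mathcal N_\gamma$. Then the vector $(X_\gamma)$ is within total variation distance $4(\Sigma_1+\Sigma_2)$ of a vector of independent Poisson variables with the same means, where

$$\Sigma_1=\sum_\gamma\sum_{\gamma'\in\mathcal N_\gamma}\mathbb EX_\gamma\,\mathbb EX_{\gamma'},\qquad \Sigma_2=\sum_\gamma\sum_{\gamma'\in\mathcal N_\gamma\setminus\{\gamma\}}\mathbb E[X_\gamma X_{\gamma'}].$$

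**Lemma 4.** *Consider a bounded number of critical lengths for each recorded flow.*

*(a) W.h.p. every present bridge of these lengths is plausible.*

*(b) The presence indicators of all typical bridges of these lengths are jointly within total variation distance $o(1)$ of independent Poisson variables with the same means.*

*(c) For two flows, consider pairs of present typical bridges of these lengths, one for each flow, that both avoid $[k]$ and share a node. Their expected number is $\lesssim1/k$.*

Proof: (a) A violation at position $i\le J$ gives a path of $i$ free slots from $F$ to $[e^{\kappa_i-g}]$. By (3), its probability is

$$\lesssim a\cdot\lambda^{J-i}e^{-g/2}\cdot\lambda^i=e^{-g/2}.$$

For $i>J$, use the path of $L+1-i$ slots from $F'$ and the bound $\lambda^{L-2J}\lesssim1$. Then sum over $i$.

(b) Let $\mathcal N_\gamma$ consist of the bridges that use a slot of $\gamma$. The sum of all the means is $\lesssim1$. Every typical bridge satisfies

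$$y_{v_i}\lesssim\lambda^{-|J-i|}e^{-g/2}\qquad(1\le i\le L).\tag{12}$$

At the end positions $i=0$ and $i=L+1$, the frontier has weight $\lesssim\lambda^{-|J-i|}$.

To bound $\Sigma_1$, fix a slot with owner $w$. The typical bridges that contain $w$ as an interior node have total mean $\lesssim y_w^2a^2\lambda^{L}\lesssim e^{-g}$. If a typical bridge uses the slot and has $w$ as an endpoint, then $w$ is younger than its neighbor on that bridge. This forces $y_w\lesssim ae^{-g/2}$, and such bridges have total mean $\lesssim y_wa\lambda^L\lesssim e^{-g/2}$. Hence $\Sigma_1\lesssim e^{-g/2}$.

To bound $\Sigma_2$, add the presence of $\gamma$ to the record. A present bridge $\gamma'\ne\gamma$ in $\mathcal N_\gamma$ shares an edge with $\gamma$. Split $\gamma'$ into maximal runs of edges of $\gamma$ and maximal runs of other edges. Call the latter *detours*. There is at least one detour, and no detour is all of $\gamma'$.

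Consider a detour from position $i$ to position $j$ of $\gamma'$. Each of its ends is either an end of $\gamma'$, or a node of $\gamma$ that obeys (12) for its position in $\gamma'$. At least one end is of the second kind. By (3), the expected number of such detours is

$$\lesssim\lambda^{(j-i)-|J-i|-|J-j|}e^{-g/2}\le e^{-g/2}.$$

Summing over $i$ and $j$ gives a total $\delta\lesssim e^{-g/2}$. The detours determine $\gamma'$, since the remaining runs are subpaths of $\gamma$ with known ends. Distinct detours use distinct free slots. The conditional expected number of bridges $\gamma'$ is thus $O(\sum_{q\ge1}\delta^q)$. Hence $\Sigma_2\lesssim e^{-g/2}$, and (b) follows.

(c) Condition on the presence of the first flow's bridge $\gamma$. Its interior has weight $\lesssim k^{-1/2}$. Suppose the second bridge first meets $\gamma$ at position $i$ and last meets it at position $j\ge i$. Its initial and final segments use free slots. By (3), together they contribute

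$$\lesssim\big(a\lambda^ik^{-1/2}\big)\big(a\lambda^{L+1-j}k^{-1/2}\big)\lesssim1/k.$$

The part between them is determined by its ends and its detours, and contributes at most $\sum_{q\ge0}\delta^q\le2$. Sum over $i$, $j$ and $\gamma$. ∎

## Appendix III: Proofs of Theorems 1 and 2

For a flow with disjoint regular balls, let $L_1$ be the least $L$ with $\mu_L\ge\lambda^{-1/2}$. This length is critical. By (3), the expected number of present bridges with $L<J$ is $\lesssim a$. By (5) with $b=0$, the expected number with $J\le L<L_1$ is $O(\lambda^{-1/2})$. Therefore

$$\text{w.h.p. no bridge with }L<L_1\text{ is present.}\tag{13}$$

### A. Proof of Theorem 1

Fix $x>0$, and take

$$k=\big\lfloor e^{x\sqrt{\lambda\ell}}\big\rfloor,\qquad J=\big\lceil(x+2)\sqrt{\lambda/\ell}\,\big\rceil.$$

Then $\beta=O(1)$ and $\theta\to x^2/2$. The *candidates* of a flow are its typical bridges of lengths $L_1$ and $L_1+1$, defined using only its own two balls. A flow is *good* if these balls are regular and disjoint and its route passes between them along a candidate.

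*Step 1: one flow.* Condition on the two balls, which are w.h.p. regular and disjoint. By (11), the expected number of present plausible bridges that are not typical is at most $\eta_n\mu_L$ for each of the two lengths, where $\eta_n\to0$.

If $\mu_L\le\eta_n^{-1/2}$, then w.h.p. there are no such bridges. Otherwise, w.h.p. there are at most $\eta_n^{1/2}\mu_L$ of them, while Lemma 4(b) gives at least $c\mu_L$ typical ones. Moreover $\mu_{L_1+1}\to\infty$, so w.h.p. some candidate is present.

Together with (13) and Lemma 4(a), this shows that the route's bridge can be coupled to agree w.h.p. with a uniform choice among the shortest present candidates. In particular, the flow is w.h.p. good.

In the Poisson model, given the shortest length that occurs, a uniform choice selects each candidate of that length with probability proportional to its mean. By (11), it avoids $[k]$ with probability $e^{-\theta}+o(1)$. The balls also avoid $[k]$, so

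$$\mathbb E\big[1-f([k])\big]\to e^{-x^2/2}.\tag{14}$$

*Step 2: two flows.* Draw two flows independently given $G$. Let $\mathcal D$ be the event that each has disjoint regular balls, and that a ball of one flow meets a ball or a present candidate of the other.

Condition on the balls of the first flow. Apply Lemma 2(b) with $A$ equal to their union. Then, for each candidate $\gamma$, condition also on its presence and apply Lemma 2(b) with its nodes added to $A$. In every case $Y(A)\lesssim1$, and the presence probabilities of the candidates sum to $\lesssim1$. By symmetry between the flows,

$$\Pr(\mathcal D)\lesssim a.\tag{15}$$

Thus w.h.p. the four balls are regular and disjoint, and the interior of every present candidate avoids all four. Condition on the four balls. The numbers $\mu_L$ are unchanged, and Lemma 4(b) makes the two families of candidates asymptotically independent. The argument of Step 1 gives

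$$\mathbb E\big[(1-f([k]))^2\big]\to e^{-x^2}.$$

With (14), this proves that $f([k])\to1-e^{-x^2/2}$ in probability, for every fixed $x>0$.

*Step 3: no other set does better.* Fix $\eta\in(0,1)$ and put $K=\lfloor e^{(x+\eta)\sqrt{\lambda\ell}}\rfloor$, so that $K\le1/a$. Define

$$w(v)=\Pr(\text{the flow is good, avoids }[K]\text{ and visits }v\mid G).$$

The sum $\sum_vw(v)^2$ is the conditional expected number of nodes shared by two independent routes, counted when both flows are good and avoid $[K]$. A good route has $O(\lambda)$ nodes. If two such routes share a node, then either $\mathcal D$ occurs, or their bridges form a pair counted by Lemma 4(c) with $K$ in place of $k$. By (15),

$$\mathbb E\sum_vw(v)^2\lesssim a+1/K\lesssim1/K.$$

For every set $S$ with $|S|\le k$, including sets that depend on $G$, the Cauchy–Schwarz inequality gives

$$f(S)\le f([K])+\Pr(\text{the flow is not good}\mid G)+\Big(k\sum_vw(v)^2\Big)^{1/2}.$$

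The second term tends to $0$ in probability by Step 1. So does the third, because

$$e^{O(J)}k/K=\exp\big(-\eta\sqrt{\lambda\ell}+O(\sqrt{\lambda/\ell})\big)\to0.$$

By Step 2, the first term tends to $1-e^{-(x+\eta)^2/2}$. Letting $\eta\downarrow0$ and using $\mathrm{OPT}_k\ge f([k])$, we obtain $\mathrm{OPT}_k\to1-e^{-x^2/2}$ in probability.

*Step 4: uniformity.* Both $f([k])$ and $\mathrm{OPT}_k$ are nondecreasing in $k$ and lie in $[0,1]$. The function $1-e^{-x^2/2}$ increases continuously from $0$ to $1$. Convergence on arbitrarily fine finite grids of values of $x$ therefore gives uniform convergence in $k$. ∎

### B. Proof of Theorem 2

By monotonicity, assume $\varepsilon\le1/2$ and $k=\lceil\exp((\sqrt2+\varepsilon)\sqrt\lambda\,\ell)\rceil$. Take $J=\lceil2\sqrt\lambda\rceil$. Then $k\le1/a$, $\beta=(8+o(1))\ell$ and $\theta\ge(1+\varepsilon)\ell$.

Condition on disjoint regular balls around a uniform pair of nodes. Let $L_2$ be the least $L$ with $\mu_Le^{-\beta}\ge\lambda^{\varepsilon/2}$. There are boundedly many lengths from $L_1$ to $L_2$, and all are critical.

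By (11), the expected number of present typical $L_2$-bridges tends to infinity. Lemma 4(b) shows that one is present w.h.p. By (13) and Lemma 4(a), w.h.p. every shortest path therefore uses a plausible bridge with $L_1\le L\le L_2$.

The expected number of such bridges that are present and avoid $[k]$ is at most

$$\mu_{L_2}e^{-\beta-\theta+o(\ell)}\le\lambda^{1+\varepsilon/2-(1+\varepsilon)+o(1)}\to0.$$

So a uniform pair has a shortest path avoiding $[k]$ with probability $o(1)$. Markov's inequality, applied to the fraction of such pairs, completes the proof. ∎
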